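\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,noend,boxed,noline]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon
\SetKwProg{Pro}{Procedure}{}{}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mA}{\bm{A}}\newcommand{\mD}{\bm{D}}\newcommand{\mI}{\bm{I}}
\newcommand{\mL}{\bm{L}}\newcommand{\mN}{\bm{N}}\newcommand{\mP}{\bm{P}}
\newcommand{\mQ}{\bm{Q}}\newcommand{\mW}{\bm{W}}\newcommand{\mX}{\bm{X}}
\newcommand{\mY}{\bm{Y}}\newcommand{\mPhi}{\bm{\Phi}}
\newcommand{\bb}{\bm{b}}\newcommand{\ee}{\bm{e}}\newcommand{\vg}{\bm{g}}
\newcommand{\xx}{\bm{x}}\newcommand{\yy}{\bm{y}}\newcommand{\zz}{\bm{z}}
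\newcommand{\va}{\bm{\alpha}}\newcommand{\vd}{\bm{\delta}}\newcommand{\vxi}{\bm{\xi}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\hlift}{\mathsf{hlift}}
\newcommand{\CS}{\textnormal{\textsc{CycleSparsify}}}
\newcommand{\Filter}{\textnormal{\textsc{Filter}}}
\newcommand{\Select}{\textnormal{\textsc{SelectCycles}}}
\newcommand{\Dec}{\textnormal{\textsc{Decompose}}}

\begin{document}
\title{The Limits of Cycle Toggling for Directed Eulerian Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An Eulerian graph can be sparsified by finding edge-disjoint short cycles and flipping one fair coin per cycle to decide whether its clockwise or its counter-clockwise edges survive. Sachdeva, Thudi and Zhao [ICALP '24] proved that this \emph{cycle toggling} reaches $O(n\eps^{-2}\log^3 n)$ edges. They argued informally that it cannot go below $n\eps^{-2}\log^2 n$, and turned to discrepancy theory to improve their bound.

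We show that the limit depends on how the cycles are chosen. For polynomially bounded integer weights:
\begin{enumerate}
\item With worst-case decompositions into cycles of length $O(\log n)$, their bound $n\eps^{-2}\log^3 n$ is tight, even on simple unweighted graphs.
\item Their algorithm needs $\Omega(n\eps^{-2}\log^2 n)$ edges with \emph{every} deterministic short cycle decomposition routine that leaves $O(n)$ edges uncovered.
\item If the cycles are selected by a polynomial-time rule that looks at the whole graph, the same coin flips reach $O(n\eps^{-2}+n\log n+n\eps^{-1}\sqrt{\log n}\,(\log\log n)^2)$ edges. This is the optimal size $O(n\eps^{-2})$ once $\eps^{-1}\ge\sqrt{\log n}\,(\log\log n)^2$. The first two terms are necessary for any rule that toggles uniformly weighted short cycles.
\end{enumerate}
The lower bounds hold for $n^{-1/11}\le\eps\le\eps_0$, where $\eps_0>0$ is a constant.
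\end{abstract}

\section{Introduction}

A spectral sparsifier replaces a graph by a reweighted subgraph with few edges and almost the same Laplacian. For undirected graphs, independent sampling by leverage scores gives error $\eps$ with $O(n\eps^{-2}\log n)$ edges~\cite{SS11}. The optimal size is $\Theta(n\eps^{-2})$~\cite{BSS12}, and the usual ways to attain it, potential functions and discrepancy minimization, coordinate the choices made on different edges.

Cohen et al.~\cite{CKPPRSV17} extended the notion to directed Eulerian graphs, where it underlies fast solvers for directed Laplacian systems. Here the sparsifier must remain exactly Eulerian, which rules out sampling edges one at a time. Chu et al.~\cite{CGPSSW18} sample cycles instead. They cover most of each weight class by edge-disjoint cycles of length at most $L=O(\log n)$. Each cycle is then \emph{toggled}: a fair coin picks a direction around it, the edges pointing that way are doubled, and the others are deleted. Repeating this gives $O(n\eps^{-2}\log^4n)$ edges.

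Sachdeva, Thudi and Zhao~\cite{STZ24} sharpened the analysis of this algorithm, which they call \CS. If it stops when fewer than $M$ edges remain, its error is $O(L\sqrt{n\log n/M})$, so $M=O(n\eps^{-2}\log^3 n)$ suffices. They also suggest that $n\eps^{-2}\log^2 n$ is a barrier for the method, because the edges of a cycle are fully correlated and different cycles are independent. This leaves the following question.
\begin{quote}
How sparse can a graph be made by independently toggling short cycles?
\end{quote}

We first show that the analysis in~\cite{STZ24}, which uses nothing about the cycles beyond their length, is tight.

\begin{theorem}\label{thm:ring}
For all large $n$ and $3\le L\le n^{1/4}$, there is a simple, unweighted, strongly connected Eulerian graph on $n$ vertices with the following property. The decomposition calls of \CS\ can be answered by partitions into cycles of length at most $L$ so that, for any threshold $n\log n\le M\le n^{6/5}$, the output has error $\Omega(L\sqrt{n\log n/M})$ with probability $1-o(1)$.
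\end{theorem}

One might hope that a better decomposition routine avoids this example. Our second result proves the barrier suggested in~\cite{STZ24} for a whole class of routines. The class includes the elementary routine of~\cite{CGPSSW18}, but not routines that are randomized or leave $\Theta(n\log n)$ edges uncovered.

\begin{theorem}\label{thm:det}
Fix a deterministic routine that decomposes every undirected $n$-vertex graph into cycles of length at most $n^{1/10}$ and $O(n)$ other edges. For all large $n$ and $n\log^2n\le M\le n^{6/5}$, there is a strongly connected Eulerian graph on $n$ vertices, with integer weights $O(n^2)$, on which \CS\ with this routine and threshold $M$ has error $\Omega(\sqrt{n\log^2n/M})$ with probability $1-o(1)$.
\end{theorem}

Our main result is that toggling itself has no such barrier. With a different choice of cycles, all three logarithmic factors disappear from the $\eps^{-2}$ term.

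\begin{theorem}\label{thm:main}
There is a polynomial-time toggling algorithm with cycles of length $O(\log n)$ that, given $\eps\in(0,1/2)$ and an Eulerian graph with polynomially bounded integer weights, returns with high probability an $\eps$-Eulerian sparsifier with
\[
O\Big(n\eps^{-2}+n\log n+n\eps^{-1}\sqrt{\log n}\,(\log\log n)^2\Big)
\]
edges. It preserves every weighted in-degree and out-degree.
\end{theorem}

The algorithm chooses its cycles deterministically from the current graph. It never measures the accumulated error and never rejects a coin flip. It also gives degree-preserving sparsifiers of the same size for undirected graphs.

For $\eps\ge n^{-1/2}$, every toggling algorithm with short cycles needs $\Omega(n\eps^{-2}+n\log n)$ edges (Proposition~\ref{prop:any}). In that range, Theorem~\ref{thm:main} is therefore optimal among such algorithms up to a constant factor, unless $\eps^{-1}$ is within a factor $(\log\log n)^2$ of $\sqrt{\log n}$. Inside this window we leave a gap of $O((\log\log n)^2)$.

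\subsection{Related works}

\paragraph{Short cycles.}
Faster decompositions were given in~\cite{LSY19,PY19}. Chu et al.\ also toggle even cycles to obtain degree-preserving undirected sparsifiers with $O(n\eps^{-2}\log^2n)$ edges, and~\cite{APPSV23} applies this alternating update to directed graphs inside expanders. We use the same update. Lau, Wang and Zhou~\cite{LWZ25} remark that cycle decompositions were not known to give linear-size sparsifiers, even for undirected graphs. Theorem~\ref{thm:main} gives size $O(n\eps^{-2})$ in this way when $\eps^{-1}\ge\sqrt{\log n}(\log\log n)^2$. We know of no earlier proved lower bound specific to toggling.

\paragraph{Eulerian sparsification.}
The partial colouring bound of~\cite{STZ24}, $n\eps^{-2}\log^2n+n\eps^{-4/3}\log^{8/3}n$ up to $\log\log n$ factors, was improved in~\cite{JSSTZ25} by replacing cycles with clusters of small resistance diameter. Peng, Sachdeva, Zhang and Zhao~\cite{PSZZ26} recently used matrix discrepancy to prove that $O(n\eps^{-2})$ edges always suffice. They also give a nearly-linear time sampling algorithm, in which coin flips are followed by electrical routing, with $O(n\eps^{-2}\log n)$ edges. Theorem~\ref{thm:main} does not improve their existence bound or their running time. It improves the size reached by sampling, by a factor $\log n$ for small $\eps$, and it needs no routing. Anand~\cite{Ana26} constructs singular-value sparsifiers by Gaussian partial colouring. In dense phases he avoids a logarithmic loss in concentration by using~\cite{BBvH23}, which is the closest precedent we know for that aspect of our proof.

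\paragraph{Random matrices.}
If the edges of a graph of maximum degree $\Delta$ get independent signs, the adjacency matrix has norm $O(\sqrt\Delta+\sqrt{\log n})$~\cite{BvH16}. Our Lemma~\ref{lem:match} gives the same bound when matchings of $O(\log n)$ edges share a sign, provided the girth exceeds $8$. We prove it by viewing a random matrix as an operator on low-degree polynomials, as Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW26} do for Gaussian series. The resulting graphs resemble the Kikuchi graphs of~\cite{WEM19}.

\subsection{Technical overview}

For Theorem~\ref{thm:ring}, arrange $L$ cliques in a ring and join consecutive cliques by matchings. On the lowest Fourier mode of the ring, a circulation has an effect of order $1/L$, while the undirected energy is of order $1/L^2$. Fluctuations in the number of surviving cycles around the ring are thus amplified by $L$. For Theorem~\ref{thm:det}, we run the routine on a graph of logarithmic girth. We then add heavy edges, which that call never sees, so that all edges of certain returned cycles cross the same small cut.

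For Theorem~\ref{thm:main}, think of a $d$-regular simple graph. Alternating updates preserve degrees, so the error is a randomly signed adjacency matrix. We split the spectrum of the normalized Laplacian at $1/2$. Above $1/2$, the Laplacian is comparable to $d\mI$, and we can hope for error $(\sqrt d+\sqrt{\log n})/d$, in which the logarithm is additive. Below $1/2$ there are only $O(n/d)$ eigenvalues. A typical edge therefore has leverage $O(1/d^2)$ in this eigenspace, far less than its full leverage $\Theta(1/d)$. We set the atypical edges aside, and the extra factor $1/d$ pays for the logarithm in matrix concentration.

Both estimates lose powers of the cycle length, so we first extract all cycles of length $O(\log d)$. What remains has large girth. This makes the low eigenspace much smaller and also removes the dependence on the length from the signed adjacency bound. Weights are handled by an auxiliary reweighting in which no edge carries much of the degree of either endpoint.

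\section{Preliminaries}

\paragraph{General notation.}
We write $\log$ for $\log_2$ and assume $n$ is large. ``With high probability'' means with probability $1-n^{-c}$ for any desired constant $c$. Implied constants may depend on $c$, on the exponent in the weight bound and, in Theorem~\ref{thm:det}, on the routine.

\paragraph{Linear algebra.}
$\|\cdot\|$ is the Euclidean or operator norm, $\preceq$ is the Loewner order, and $\|\xx\|_{\mA}^2=\xx^\top\mA\xx$. The symmetric matrix $\hlift(\mA)=\left(\begin{smallmatrix}0&\mA\\ \mA^\top&0\end{smallmatrix}\right)$ has the same norm as $\mA$. The norm of a nonnegative symmetric matrix is monotone in its entries and at most its largest row sum.

\paragraph{Graphs and Laplacians.}
Graphs may have parallel edges but no loops. For an edge $e$ from $u$ to $v$ let $\bb_e=\ee_u-\ee_v$. For a directed graph $\vec G=(V,E,w)$ and $F\subseteq E$, put
\[
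\mL_{\vec G}=\sum_{e=(u,v)\in E}w_e\bb_e\ee_u^\top,\qquad
\mQ_F=\sum_{e\in F}w_e\bb_e\bb_e^\top,\qquad \mL_G=\tfrac12\mQ_E .
\]
The graph is Eulerian if weighted in-degree equals weighted out-degree at each vertex. In that case $\mL_G$ is the symmetric part of $\mL_{\vec G}$. The leverage score of $e$ is $w_e\bb_e^\top\mQ_E^+\bb_e$. It is at most $w_e\sum_{e'}f_{e'}^2/w_{e'}$ for any undirected unit flow $f$ between the ends of $e$.

The \emph{error} $\err(\vec G,\vec H)$ is the least $\eta$ such that
\[
|\xx^\top(\mL_{\vec H}-\mL_{\vec G})\yy|\le\eta\,\|\xx\|_{\mL_G}\|\yy\|_{\mL_G}\qquad\text{for all }\xx,\yy.
\]
For an Eulerian reweighted subgraph $\vec H$ of an Eulerian graph $\vec G$, it equals $\|\mL_G^{+/2}(\mL_{\vec H}-\mL_{\vec G})\mL_G^{+/2}\|$. If it is at most $\eps$, then $\vec H$ is an \emph{$\eps$-Eulerian sparsifier}.

\paragraph{Cycle toggling.}
Cycles and girth refer to the underlying undirected graph, where two parallel edges form a cycle. A cycle is \emph{uniform} if its edges have equal weight. Toggling a uniform cycle preserves out-degree minus in-degree at every vertex. A consistently directed cycle is either doubled or deleted as a whole.

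\begin{definition}
A \emph{toggling algorithm} first splits each edge into parallel edges according to the binary expansion of its weight. It then repeatedly selects edge-disjoint uniform cycles and toggles them with independent fair coins. It makes no other change to the graph.
\end{definition}

The algorithm \CS\ of~\cite{STZ24}, with threshold $M$, is the following instance. It estimates the leverage scores once, within a factor $3/2$, and doubles the estimate of an edge whenever the edge is doubled. While the number of edges $m$ is at least $M$, it performs a round. In a round it sets aside the edges with estimate above $4n/m$. It passes each weight class of the other edges, as an undirected unweighted graph on $V$, to a decomposition routine, and toggles all the cycles returned.

\begin{fact}[\cite{CGPSSW18}]\label{fact:scd}
Every $n$-vertex graph can be decomposed in deterministic polynomial time into edge-disjoint cycles of length $O(\log n)$ and at most $2n$ other edges.
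\end{fact}

\section{Lower bounds for cycle toggling}

We use a converse to the Chernoff bound. Klein and Young~\cite{KY15} show that a binomial variable $Z$ with success probability at most $1/2$ and mean $\mu$ satisfies $\Pr[Z\le(1-\delta)\mu]\ge e^{-9\delta^2\mu}$ whenever $0<\delta\le1/2$ and $\delta^2\mu\ge3$. In particular, if $\mu\ge\frac12\log n$, then
\begin{equation}\label{eq:anti}
\Pr[Z\le(1-\delta(\mu))\mu]\ge n^{-1/4},\qquad\text{where }\delta(\mu)=\sqrt{\ln n/(36\mu)}.
\end{equation}
We also use Steiner triple systems: for $k\equiv3\pmod 6$, the edges of $K_k$ can be partitioned into triangles.

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
\emph{The graph.} Take $k\equiv 3\pmod 6$ with $n^{1/4}-6<k\le n^{1/4}$. A \emph{gadget} has vertex set $\mathbb Z_L\times[k]$. Each layer $\{a\}\times[k]$ is a clique, partitioned into directed triangles. For each $i\in[k]$ there is a directed \emph{ring} $(0,i)\to(1,i)\to\dots\to(0,i)$. Take $t=\lfloor (n-3)/(kL-1)\rfloor\ge\sqrt n/2$ gadgets and identify one vertex from each into a single hub. Between $2$ and $kL$ further vertices are needed to reach $n$. Put them on one directed \emph{padding} cycle through the hub. The resulting graph $\vec G$ has $(1+o(1))nk/2>M$ edges.

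A clique edge has leverage at most $2/k$. The ends of a ring edge are joined by $k$ edge-disjoint paths of length at most $3$, so its leverage is at most $3/k$. Padding edges have leverage at least $2/3$ and are set aside in every round.

\emph{The execution.} We answer each call with the triangles and rings that are still present. Give each of these cycles its sequence of coins in advance. Let $\vec G_j$ consist of the padding and, with weight $2^j$, the cycles that survive their first $j$ coins. Let $m_j$ be its number of edges, let $\mu_j=k2^{-j}$, and let $J$ be the last index with $\mu_J\ge\frac12\log n$. The variance of $m_j$ is at most $L$ times its mean. By Chebyshev's inequality, with probability $1-o(1)$ we have $m_j=(1+o(1))n\mu_j/2$ for all $j\le J$. Then $m_J<n\log n\le M$.

In $\vec G_j$, a gadget edge has estimate at most $4.5/\mu_j$, whereas $4n/m_j=(8+o(1))/\mu_j$. So no gadget edge is set aside. By induction, the algorithm passes through $\vec G_1,\vec G_2,\dots$ and returns some $\vec G_j$ with $1\le j\le J$ and $\mu_j\le3M/n$.

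\emph{The error.} The numbers of rings of $\vec G_j$ in the $t$ gadgets are independent binomials of mean $\mu_j$. By~\eqref{eq:anti}, with probability $1-o(1)$, every $1\le j\le J$ has a gadget whose ring weights sum to some $W\le(1-\delta(\mu_j))k$. Put $\phi=2\pi/L$. On this gadget set $x_{(a,i)}=\cos a\phi$ and $y_{(a,i)}=\sin a\phi$, and give all other vertices the values at the hub. Only the ring edges of this gadget join vertices with different values. Hence
\begin{gather*}
\xx^\top(\mL_{\vec G}-\mL_{\vec G_j})\yy=(k-W)\sum_{a\in\mathbb Z_L}\big(\cos a\phi-\cos(a+1)\phi\big)\sin a\phi=(k-W)\frac L2\sin\phi,\\
\|\xx\|_{\mL_G}^2=\|\yy\|_{\mL_G}^2=kL\sin^2(\phi/2).
\end{gather*}
The error is at least $(1-W/k)\cot(\pi/L)\ge\delta(\mu_j)L/(2\pi)=\Omega(L\sqrt{n\log n/M})$.
\end{proof}

In the next proof the routine chooses the cycles, and the graph is built around its choice.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
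\emph{The graph.} Suppose the routine leaves at most $c_0n$ edges uncovered, and fix an even constant $\Delta\ge12(c_0+1)$. There are $\Delta$-regular graphs of girth at least $g$ on any even number of vertices above $4\Delta^g$~\cite{ES63}. Taking a bipartite double cover gives a $\Delta$-regular bipartite graph $H$ of girth $\Omega(\log n)$, with sides $V_1,V_2$ and between $n/3$ and $n/2$ vertices. Add isolated vertices to reach $n$, and run the routine on $H$. Orient each returned cycle consistently. The remaining edges have even degrees, so this extends to an Eulerian orientation. Give these edges weight $1$.

The cycles cover at least $n$ edges, so at least $n^{0.8}$ of them have a common length $\ell=\Omega(\log n)$. Each meets at most $\Delta n^{0.1}$ others, so we can choose $\Omega(n^{0.7})$ that are vertex-disjoint. Let
\[
k=\lceil 8M/(n\ell)+\log n\rceil=O(M/(n\log n)).
\]
Since $k\le n^{0.2}$, we can form $t=\lfloor n^{0.4}\rfloor$ groups of $k$ of these cycles. Let $U_i$ consist of the $k\ell/2$ vertices of $V_1$ on the cycles of group $i$, and let $U_0$ contain all other vertices. All $\Delta k\ell/2$ edges of $H$ at $U_i$ have their other end in $U_0$.

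On each of $U_0,\dots,U_t$ add a spanning directed cycle whose weight is a power of two in $[n^2,2n^2]$. Finally, on the isolated vertices of $H$, add edge-disjoint directed triangles of weight $2$ until the total number of edges $m$ lies in $[M,M+3)$. The graph is Eulerian and strongly connected.

\emph{The execution.} An edge of $H$ inside $U_0$ has leverage at most $1/n$, by routing along the heavy cycle. For an edge between $U_i$ and $U_0$, spread a unit flow evenly over all edges between these sets, and complete it along heavy paths carrying at most one unit per edge. This bounds its leverage by $1/(k\ell)+1/n\le n/m$. So in the first round the routine receives exactly $H$ and returns the cycles above. With probability $1-o(1)$ at least one of them is deleted, and the algorithm stops after this round.

\emph{The error.} Let $\xx$ be the indicator of $U_i$, where $i\ge1$. Then $\xx^\top\mL_{\vec G}\xx=\|\xx\|_{\mL_G}^2=\Delta k\ell/4$ is the weight leaving $U_i$. Condition on the coins of all cycles outside the groups. The round changes this weight by $a_i+\frac\ell2(2Z_i-k)$, where $a_i$ is now fixed and $Z_i$ counts the surviving cycles of group $i$. The $Z_i$ are independent and symmetric about $k/2$. By~\eqref{eq:anti}, whatever the sign of $a_i$, the change has magnitude at least $\delta(k/2)k\ell/2$ with probability at least $n^{-1/4}$. With probability $1-o(1)$ this happens for some $i$. The error is then at least $2\delta(k/2)/\Delta=\Omega(\sqrt{n\log^2n/M})$.
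\end{proof}

Two elementary obstructions apply to every choice of cycles. The second is the familiar one for the complete graph (cf.~\cite{BSS12}).

\begin{proposition}\label{prop:any}
Let $n^{-1/2}\le\eps\le1/2$. There is an Eulerian graph with integer weights at most $n$ such that every $\eps$-Eulerian sparsifier produced by a toggling algorithm with cycles of length less than $n$ has $\Omega(n\eps^{-2}+n\log n)$ edges.
\end{proposition}
\begin{proof}
It suffices to give one graph for each term. Take $\lfloor\log n\rfloor$ edge-disjoint directed Hamilton cycles with weights $1,2,4,\dots$. There is no uniform cycle of length less than $n$, so all edges remain.

Next take the complete graph with unit edges in both directions. Suppose a sparsifier $\vec H$ is supported on $s\le n^2/16$ unordered pairs, with undirected weights $h_{uv}=-(\mL_H)_{uv}$. We have $\|\mL_H-\mL_G\|\le\eps n$ and $\mL_H\succeq\mL_G/2$. Taking traces gives $\sum h_{uv}\ge n(n-1)/4$, so $\sum(h_{uv}-1)\ge n^2/8$ over the support. By Cauchy--Schwarz, $\eps^2n^3\ge\|\mL_H-\mL_G\|_F^2\ge n^4/(64s)$. Thus $s=\Omega(n\eps^{-2})$, which also holds if $s>n^2/16$.
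\end{proof}

\section{Norms of randomly signed matchings}

Throughout, the $s_c$ are independent uniform signs. For a finite family $\mathcal A=(\mA_c)$ of $a\times b$ matrices and an integer $p\ge1$, let $\beta_p(\mathcal A)$ be the least $\beta\ge0$ such that
\begin{equation}\label{eq:beta}
\sum_{|T|=j+1}\Big\|\sum_{c\in T}\mA_c\vxi_{T\setminus c}\Big\|^2\le\beta^2\sum_{|S|=j}\|\vxi_S\|^2
\end{equation}
for all $0\le j<p$ and all vectors $\vxi_S\in\rea^b$. Here $S$ and $T$ range over sets of indices. Write $\mathcal A^\top=(\mA_c^\top)$. The following is a version for random signs of the starting point of~\cite{BKNPW26}.

\begin{lemma}\label{lem:moment}
Let $\beta=\max\{\beta_p(\mathcal A),\beta_p(\mathcal A^\top)\}$. Then $\Pr[\|\sum_cs_c\mA_c\|>4\beta]\le(a+b)4^{-p}$. Moreover,
\begin{equation}\label{eq:crude}
\beta_p(\mathcal A)^2\le p\,\Big\|\sum_c\mA_c^\top\mA_c\Big\|.
\end{equation}
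\end{lemma}
\begin{proof}
Let $\mX=\sum_cs_c\hlift(\mA_c)$. A polynomial $f=\sum_S\vxi_S\prod_{c\in S}s_c$ with coefficients in $\rea^{a+b}$ has $\mathbb E\|f\|^2=\sum_S\|\vxi_S\|^2$. Since $s_c^2=1$, the coefficient of $T$ in $\mX f$ is
\[
\sum_{c\in T}\hlift(\mA_c)\vxi_{T\setminus c}+\sum_{c\notin T}\hlift(\mA_c)\vxi_{T\cup c}.
\]
The first sum defines an operator that raises the degree by one, and the second defines its adjoint. By~\eqref{eq:beta} and the orthogonality of different degrees, each has norm at most $\beta$ on polynomials of degree less than $p$. Applying $\mX$ repeatedly to the constants $\ee_v$ gives
\[
\mathbb E\Tr\mX^{2p}=\sum_v\mathbb E\|\mX^p\ee_v\|^2\le(a+b)(2\beta)^{2p},
\]
and Markov's inequality proves the first claim. For~\eqref{eq:crude}, Cauchy--Schwarz bounds the left side of~\eqref{eq:beta} by $(j+1)\sum_S\sum_c\|\mA_c\vxi_S\|^2$.
\end{proof}

All our matrices have dimension $n^{O(1)}$, and we always apply the lemma with $p=\Theta(\log n)$. Using~\eqref{eq:crude} on both sides gives the usual matrix Khintchine bound, with its factor $\sqrt{\log n}$. For matchings we can do better.

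\begin{lemma}\label{lem:match}
Let $H$ be a simple graph of maximum degree at most $\Delta$. Partition its edges into matchings that each cover at most $L$ vertices, and let $\mathcal A$ be the family of their adjacency matrices. Then $\beta_p(\mathcal A)^2\le\Delta+pL$. If $H$ has girth greater than $8$, then $\beta_p(\mathcal A)^2\le4\Delta+p+L$.
\end{lemma}
\begin{proof}
Fix $j<p$. Form a bipartite graph $K$ with lower vertices $(v,S)$, $|S|=j$, and upper vertices $(u,T)$, $|T|=j+1$. Join $(v,S)$ to $(u,S\cup c)$ when $c\notin S$ and $uv$ lies in matching $c$. The best constant $\lambda$ in~\eqref{eq:beta} for this $j$ is the norm of the biadjacency matrix of $K$. So $\lambda^2=\|\mW\|$, where $\mW$ counts walks of length two between lower vertices. Each edge of $H$ at $v$ gives at most one edge of $K$ at any vertex $(v,\cdot)$. In particular, $K$ has maximum degree at most $\Delta$.

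Let $\nu(u,S)$ be the number of matchings in $S$ that cover $u$. The row sum of $\mW$ at $(v,S)$ is at most $\sum_{u\sim v}(1+\nu(u,S))\le\Delta+pL$, since $H$ is simple. This proves the first bound.

Now let $\mN$ count non-backtracking walks of length four between lower vertices. Any other walk of length four arises from a walk of length two by inserting a step and its reversal at one of three places. Hence $\mW^2\le\mN+3\Delta\mW$ entrywise.

A walk counted in row $(v,S)$ of $\mN$ projects to a non-backtracking walk from $v$ in $H$, and the projection determines it. As the girth exceeds $8$, the projection is in turn determined by its last vertex. Let $c_1,\dots,c_4$ be the matchings used. The fourth step removes an index, so $c_4\in S\cup\{c_1,c_3\}$. Also $c_4\ne c_3$, because two consecutive steps in one matching backtrack. So the last vertex is covered by a matching that lies in $S$ or covers $v$. There are at most $(p+\Delta)L$ such vertices, so $\|\mN\|\le(p+\Delta)L$. We conclude that $\lambda^4\le(p+\Delta)L+3\Delta\lambda^2$, and therefore $\lambda^2\le3\Delta+\sqrt{(p+\Delta)L}\le4\Delta+p+L$.
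\end{proof}

\section{Sparsification via selected cycles}

Call a directed graph \emph{reduced} if its weights are powers of two between $1$ and $n^{O(1)}$, and no two edges have the same tail, head and weight. Let $q=O(\log n)$ bound the number of possible weights. We split the vertices as $V_1\cup V_2$ and use only the set $E_0$ of edges directed from $V_1$ to $V_2$. We regard $E_0$ as an undirected bipartite graph. In a reduced graph, each of its weight classes is simple.

Let $C$ be a uniform cycle in $E_0$ with weight $w_C$. Write $u^+$ and $u^-$ for the vertices after and before $u$ on $C$, and put
\begin{equation}\label{eq:Y}
\mY_C=w_C\sum_{u\in C\cap V_1}\ee_u(\ee_{u^+}-\ee_{u^-})^\top,\qquad\text{so that}\qquad
\mY_C^\top=-w_C\sum_{v\in C\cap V_2}\ee_v(\ee_{v^+}-\ee_{v^-})^\top .
\end{equation}
The directions of the edges alternate around $C$. Toggling $C$ therefore deletes exactly half of its edges, preserves all in-degrees and out-degrees, and changes the directed Laplacian by $\pm\mY_C^\top$. For a family $\cC$ of edge-disjoint uniform cycles, we must bound $\mY=\sum_{C\in\cC}s_C\mY_C$. By~\eqref{eq:Y}, any argument for $\mY$ applies to $\mY^\top$ after exchanging $V_1$ and $V_2$.

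We begin with the auxiliary weights. They guide the selection and the analysis, and are never applied to the graph. The counting argument is modelled on edge strengths~\cite{BK96}, with minimum degree in place of connectivity. Heavy edges are also flattened in~\cite{PSZZ26}.

\begin{lemma}\label{lem:cap}
Given $F\subseteq E_0$ and an integer $\kappa\ge1$, we can find in polynomial time weights $0\le w'_e\le w_e$, with $w'_e=w_e$ for all but $\kappa n$ edges of $F$, such that
\[
w'_e\le D_v/\kappa\quad\text{for each endpoint $v$ of each $e\in F$},\qquad\text{where } D_v=\sum_{e\in F,\,e\ni v}w'_e.
\]
\end{lemma}
\begin{proof}
The $\kappa$-core of a multigraph is its largest subgraph in which every vertex has at least $\kappa$ edges. Let $\tau(v)$ be the largest $w$ such that $v$ lies in the $\kappa$-core of $\{e\in F:w_e\ge w\}$, or $0$ if there is none. For $e=uv$, set $w'_e=\min\{w_e,\tau(u),\tau(v)\}$.

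If $\tau(v)>0$, then $v$ has at least $\kappa$ edges in the core at level $\tau(v)$, and each gets weight exactly $\tau(v)$. So $D_v\ge\kappa\tau(v)\ge\kappa w'_e$ for all $e\ni v$, and this is trivial if $\tau(v)=0$. If more than $\kappa n$ edges lost weight, they would contain a subgraph of minimum degree at least $\kappa$. Both ends of its lightest edge $e$ would have $\tau\ge w_e$, a contradiction.
\end{proof}

Restrict to the vertices with $D_v>0$. Let $\mD$ be the diagonal matrix of the $D_v$, and let $\mQ'=\mD-\mA'\preceq\mQ_F$ be the Laplacian of the weights $w'$. Take a $\mD$-orthonormal basis of solutions of $\mQ'\bm\phi=\lambda\mD\bm\phi$. Let $\mPhi$ have a column $\bm\phi/\sqrt\lambda$ for each basis vector with $0<\lambda<1/2$, and let $r$ be the number of columns. Then $\mPhi^\top\mQ'\mPhi=\mI$. Define the \emph{score} of $e$ as $w'_e\|\mPhi^\top\bb_e\|^2$. The scores sum to $r$, so every edge returned by \Filter\ in Algorithm~\ref{alg:select} has score at most $r/(\kappa n)$.

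\begin{algorithm}[t]
\caption{Choosing the cycles for one round. \Dec\ applies Fact~\ref{fact:scd} to each weight class and returns the cycles.}\label{alg:select}
\Pro{\Filter$(F,\kappa)$}{
Compute the weights $w'$ of Lemma~\ref{lem:cap} and the scores.\;
\Return{$F$ without the edges having $w'_e<w_e$ and the $\kappa n$ edges of highest score.}\;
}
\BlankLine
\Pro{\Select$(\vec G)$}{
Set $d\gets m/n$, $\kappa\gets\lfloor d/64\rfloor$ and $k\gets\lceil5\log d\rceil$.\;
Split $V=V_1\cup V_2$ so that the set $E_0$ of edges from $V_1$ to $V_2$ has size at least $m/4$.\;
$E_1\gets$ the edges of $E_0$ that have at least $k$ heavier parallel edges.\;
$\cC_1\gets\Dec(E_1)$.\;
$E_2\gets\Filter(E_0\setminus E_1,\kappa)$.\;
$\cC_2\gets$ a maximal family of edge-disjoint uniform cycles of length at most $2k$ in $E_2$.\;
$\cC_3\gets\Dec(\Filter(E_2\setminus E(\cC_2),\kappa))$.\;
\Return{$\cC_1\cup\cC_2\cup\cC_3$.}\;
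}
\end{algorithm}

\begin{lemma}\label{lem:rank}
Let $k\ge1$ be an integer.
\begin{enumerate}
\item[(a)] If $F$ has at most $k$ edges between any two vertices, then $r\le4kn/\kappa$.
\item[(b)] If every weight class of $F$ has girth greater than $2k$, and $\kappa\ge128q$, then $r\le qn2^{-k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\mP=\mD^{-1/2}\mA'\mD^{-1/2}$ has at least $r$ eigenvalues above $1/2$. In case (a), Cauchy--Schwarz and Lemma~\ref{lem:cap} give
\[
\frac r4\le\Tr\mP^2\le k\sum_u\sum_{e=uv}\frac{w'_e}{D_u}\cdot\frac{w'_e}{D_v}\le\frac{kn}\kappa .
\]

For (b), let $\mA_i$ and $\mD_i$ be the adjacency and degree matrices, under $w'$, of the $i$th original weight class. Put $\widehat\mD_i=\mD_i+\mD/q$ and $\mP_i=\widehat\mD_i^{-1/2}\mA_i\widehat\mD_i^{-1/2}$ for $1\le i\le q$. Since $w'_e/(\widehat\mD_i)_{vv}\le q/\kappa$, the squared entries in any row of $\mP_i$ sum to at most $q/\kappa$.

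A closed walk of length $2k$ in this class traces a tree. It has $k$ steps away from its starting point, and each of the other steps is the forced reversal of one of them. There are at most $4^k$ patterns of outward and return steps, so $\Tr\mP_i^{2k}\le n(4q/\kappa)^k$. Thus $\mP_i$ has at most $n(64q/\kappa)^k\le n2^{-k}$ eigenvalues above $1/4$. On a subspace of codimension at most $qn2^{-k}$ we therefore have
\[
\xx^\top\mA'\xx=\sum_i\xx^\top\mA_i\xx\le\frac14\sum_i\xx^\top\widehat\mD_i\xx=\frac12\xx^\top\mD\xx .
\]
The claim follows from the min-max principle.
\end{proof}

We next bound the error within the low eigenspace. The centring step is the one used for resistance clusters in~\cite{JSSTZ25}.

\begin{lemma}\label{lem:low}
Let $\cC$ consist of edge-disjoint uniform cycles in $E_0$ of length at most $L$. Let $\mPhi$ be any matrix with at most $n$ columns such that $\mPhi^\top\mQ_{E(\cC)}\mPhi\preceq\mI$ and $w_e\|\mPhi^\top\bb_e\|^2\le\theta$ for all $e\in E(\cC)$. Then with high probability $\|\mPhi^\top\mY\mPhi\|^2=O(L^3\theta\log n)$.
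\end{lemma}
\begin{proof}
Let $\zz_v=\mPhi^\top\ee_v$, and for $u\in C\cap V_1$ let $\vd_{C,u}=\zz_{u^+}-\zz_{u^-}$. This is a sum of two edge differences, and each edge has exactly one end in $V_1$. Hence
\begin{equation}\label{eq:delta}
w_C\|\vd_{C,u}\|^2\le4\theta,\qquad\sum_C\sum_{u\in C\cap V_1}w_C\vd_{C,u}\vd_{C,u}^\top\preceq2\mI .
\end{equation}
Since $\sum_u\vd_{C,u}=0$, for any vertex $u_0$ of $C$ we have $\mPhi^\top\mY_C\mPhi=w_C\sum_u(\zz_u-\zz_{u_0})\vd_{C,u}^\top$. The triangle inequality along $C$ gives $w_C\|\zz_u-\zz_{u_0}\|^2\le L^2\theta$. By Cauchy--Schwarz and~\eqref{eq:delta}, every $\va$ satisfies
\[
\sum_C\|\mPhi^\top\mY_C\mPhi\va\|^2\le L^3\theta\sum_C\sum_uw_C\langle\vd_{C,u},\va\rangle^2\le2L^3\theta\|\va\|^2 .
\]
The same holds for the transposes. Now apply Lemma~\ref{lem:moment} with~\eqref{eq:crude}.
\end{proof}

The central estimate extends this to all vectors. Its leading term $1/\kappa$ involves neither $L$ nor $\log n$.

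\begin{lemma}\label{lem:key}
Let $F\subseteq E_0$ in a reduced graph. Let $\cC$ consist of edge-disjoint uniform cycles of length at most $L$ in $\Filter(F,\kappa)$, whose edges have scores at most $\theta$. With high probability, $|\xx^\top\mY\yy|\le\eta\|\xx\|_{\mQ_F}\|\yy\|_{\mQ_F}$ for all $\xx,\yy$, where
\[
\eta^2=O\Big(\frac1\kappa+\frac{L\log n}{\kappa^2}+L^3\theta\log n\Big).
\]
If every weight class of $F$ has girth greater than $8$, the middle term can be replaced by $(L+\log n)/\kappa^2$.
\end{lemma}
\begin{proof}
The edges of $\cC$ have $w'_e=w_e$, so we may restrict to vertices with $D_v>0$. Expand $\xx=\xx_0+\mPhi\va+\xx_1$ in the eigenbasis, where $\xx_0\in\ker\mQ'$ and $\xx_1$ collects the eigenvalues at least $1/2$. Then
\[
\|\va\|^2+\tfrac12\|\xx_1\|_{\mD}^2\le\|\xx\|_{\mQ'}^2\le\|\xx\|_{\mQ_F}^2 .
\]
The vector $\xx_0$ is constant on each cycle, so $\mY\xx_0=\mY^\top\xx_0=0$ by~\eqref{eq:Y}. Expand $\yy$ in the same way. It now suffices to bound the norms of
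\[
\mPhi^\top\mY\mPhi,\qquad\mD^{-1/2}\mY\mPhi,\qquad\mD^{-1/2}\mY^\top\mPhi,\qquad\mD^{-1/2}\mY\mD^{-1/2}.
\]
Lemma~\ref{lem:low} handles the first, and the third is symmetric to the second.

\emph{The second matrix.} Let $\mathcal A$ be the family
\[
\mA_C=\mD^{-1/2}\mY_C\mPhi=\sum_{u\in C\cap V_1}\ee_u\vg_{C,u}^\top,\qquad\vg_{C,u}=w_CD_u^{-1/2}\vd_{C,u}.
\]
We have $w_C\le D_u/\kappa$ for $u\in C$, and $\sum_{C\ni u}2w_C\le D_u$. So~\eqref{eq:delta} gives
\begin{equation}\label{eq:g}
\sum_{C,u}\vg_{C,u}\vg_{C,u}^\top\preceq\frac2\kappa\mI,\qquad\sum_{C\ni u}\|\vg_{C,u}\|^2\le2\theta\quad\text{for each }u\in V_1.
\end{equation}
Each cycle has at most $L/2$ vertices in $V_1$. The second inequality and Cauchy--Schwarz give $\sum_C\|\mA_C^\top\xx\|^2\le L\theta\|\xx\|^2$, so $\beta_p(\mathcal A^\top)^2\le pL\theta$ by~\eqref{eq:crude}.

For $\mathcal A$ itself we use~\eqref{eq:beta} directly. Let $\nu(u,S)$ count the cycles of $S$ through $u$, so that $\sum_{u\in V_1}\nu(u,S)\le pL/2$ when $|S|<p$. Applying Cauchy--Schwarz separately in each coordinate $u$, and then~\eqref{eq:g}, we get
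\begin{align*}
\sum_T\sum_{u\in V_1}\Big(\sum_{C\in T,\,C\ni u}\langle\vg_{C,u},\vxi_{T\setminus C}\rangle\Big)^2
&\le\sum_S\sum_{C\notin S}\sum_{u\in C\cap V_1}(1+\nu(u,S))\langle\vg_{C,u},\vxi_S\rangle^2\\
&\le\Big(\frac2\kappa+pL\theta\Big)\sum_S\|\vxi_S\|^2 .
\end{align*}
By Lemma~\ref{lem:moment}, $\|\mD^{-1/2}\mY\mPhi\|^2=O(1/\kappa+L\theta\log n)$ with high probability.

\emph{The fourth matrix.} Fix a weight $w$, and let $\deg_w(v)$ count the edges of $\cC$ of weight $w$ at $v$. Split $v$ into $\lceil\deg_w(v)/\kappa\rceil$ copies, and distribute these edges so that each copy gets at most $\kappa$. This gives a simple graph $H_w$ of maximum degree at most $\kappa$. Splitting does not decrease the girth.

Each cycle of weight $w$ gives two matchings in $H_w$, namely its edges $uu^+$ and its edges $uu^-$ for $u\in V_1$. Each covers at most $L$ vertices. Let $\mX_w^+$ and $\mX_w^-$ be the sums of the respective adjacency matrices with signs $s_C$. By Lemmas~\ref{lem:moment} and~\ref{lem:match}, with high probability all these $2q$ matrices have norm at most $R$, where $R^2=O(\kappa+L\log n)$. Under the girth assumption, $R^2=O(\kappa+L+\log n)$.

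Let $\xx_w$ equal $x_u$ on the copies of each $u\in V_1$ and zero elsewhere. Define $\yy_w$ likewise on $V_2$. Then $\xx^\top\mY\yy=\sum_ww\,\xx_w^\top(\mX_w^+-\mX_w^-)\yy_w$. The weights with $\deg_w(v)>0$ are distinct powers of two, each at most $D_v/\kappa$. Therefore
\[
\sum_ww\lceil\deg_w(v)/\kappa\rceil\le\frac{D_v}\kappa+\sum_{w:\deg_w(v)>0}w\le\frac{3D_v}\kappa .
\]
So $\sum_ww\|\xx_w\|^2\le3\|\xx\|_{\mD}^2/\kappa$, and similarly for $\yy$. Cauchy--Schwarz over $w$ gives $\|\mD^{-1/2}\mY\mD^{-1/2}\|\le6R/\kappa$, which completes the proof.
\end{proof}

We can now analyse one round.

\begin{lemma}\label{lem:round}
Let $\vec G$ be a reduced graph with $m=dn$ edges, where $d\ge\max\{2^{14}q,\log n\}$. Then \Select\ runs in polynomial time and returns edge-disjoint uniform cycles of length $O(\log n)$. Toggling them gives a graph $\vec H$ with at most $\frac{15}{16}m$ edges, and with high probability
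\[
\err(\vec G,\vec H)=O\Big(\frac1{\sqrt d}+\frac{\sqrt{\log n}\,(\log\log n)^2}d\Big).
\]
\end{lemma}
\begin{proof}
A greedy cut contains half of the edges, and one of its two directions gives $E_0$. The family $\cC_2$ is found by repeatedly removing a shortest cycle from a weight class. The other steps also take polynomial time.\footnote{It suffices to compute the scores to additive accuracy $d^{-5}$, which changes the bounds on $\theta$ below by constant factors. The eigenvalues are roots of an integer polynomial of polynomial bit size, so they can be compared with $0$ and $1/2$ exactly.} Since $m\le qn^2$, we have $2k=O(\log n)$.

The two calls to \Filter\ discard at most $4\kappa n\le m/16$ edges. The two calls to \Dec\ leave at most $4qn\le m/16$ edges uncovered. So the cycles cover at least $m/8$ edges, and toggling deletes half of these.

Since $\mQ_F\preceq2\mL_G$ for all $F\subseteq E_0$, we may bound the three families separately and add their errors.

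\emph{The family $\cC_1$.} Parallel edges in $E_0$ have distinct weights, so each $e\in E_1$ is parallel to an edge of weight at least $2^kw_e$. Thus Lemma~\ref{lem:low} applies with $\mPhi=\mQ_{E_0}^{+/2}$ and $\theta=2^{-k}\le d^{-5}$. Both $\mY$ and $\mY^\top$ vanish on $\ker\mQ_{E_0}$, so the squared error is $O(d^{-5}\log^4n)=O(1/d)$.

\emph{The family $\cC_2$.} The set $E_0\setminus E_1$ has at most $k$ edges between any two vertices. By Lemma~\ref{lem:rank}(a), the scores in $E_2$ are at most $\theta=4k/\kappa^2$. Lemma~\ref{lem:key} with $L=2k$ bounds the squared error by $O(1/d+k^4\log n/d^2)$.

\emph{The family $\cC_3$.} By the maximality of $\cC_2$, each weight class of $E_2\setminus E(\cC_2)$ has girth greater than $2k\ge8$. As $\kappa\ge128q$, Lemma~\ref{lem:rank}(b) bounds the scores after the second filter by $\theta=q2^{-k}/\kappa\le d^{-5}$. The second form of Lemma~\ref{lem:key}, with $L=O(\log n)$, bounds the squared error by $O(1/d+\log n/d^2+d^{-5}\log^4n)=O(1/d)$.

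Finally, if $d\le\log^2n$ then $k=O(\log\log n)$. Otherwise $k^4\log n/d^2\le k^4d^{-3/2}=O(1/d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a large constant $K$, let
\[
d_*=K\big(\eps^{-2}+\log n+\eps^{-1}\sqrt{\log n}\,(\log\log n)^2\big).
\]
Expand the weights in binary and repeat the following. First, as long as two edges have the same tail, head and weight, toggle the cycle they form. Either outcome merges them into one edge of twice the weight, with no error. Then stop if $m<d_*n$, and otherwise toggle the cycles returned by \Select.

Every toggle preserves in-degrees and out-degrees, and hence the total weight $n^{O(1)}$. So the graph stays Eulerian, and it is reduced at each call to \Select, with one bound $q=O(\log n)$ throughout. For large $K$, Lemma~\ref{lem:round} applies to each call, conditionally on the past. There are $O(\log n)$ calls, so with high probability all of its error bounds hold.

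Let $\vec G_0=\vec G,\vec G_1,\dots$ be the graphs after successive rounds, and let $\eta_j=\err(\vec G_j,\vec G_{j+1})$. The densities at the calls decrease geometrically and are at least $d_*$. Thus, for large $K$,
\[
\sum_j\eta_j=O\Big(\frac1{\sqrt{d_*}}+\frac{\sqrt{\log n}\,(\log\log n)^2}{d_*}\Big)\le\frac\eps2 .
\]
Because degrees are preserved, $\mL_{G_{j+1}}-\mL_{G_j}$ is the symmetric part of $\mL_{\vec G_{j+1}}-\mL_{\vec G_j}$. Hence $\mL_{G_{j+1}}\preceq(1+\eta_j)\mL_{G_j}$, and so $\mL_{G_j}\preceq e^{\eps/2}\mL_G\preceq2\mL_G$ for all $j$. By the triangle inequality, the output has error at most $2\sum_j\eta_j\le\eps$. It has fewer than $d_*n$ edges.
\end{proof}

The error analysis did not use that $\vec G$ is Eulerian. Given an undirected graph with polynomially bounded integer weights, we can therefore orient it arbitrarily and run the same algorithm. Forgetting the directions gives, with high probability, a degree-preserving $(1\pm\eps)$-spectral sparsifier of the same size.

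\end{document}
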